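# Local soft interventions approximate central planning in analytic feedback systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft intervention may only read the parents of the node it acts on. We ask what this restriction costs in a cyclic causal model whose parameters are unobserved and have a known distribution. We assume that the intervened nodes take values in compact intervals, that the system responds analytically to them, and that they influence one another through a strongly connected feedback graph. We prove that local interventions can then approximate exactly those outcomes available to a central planner who has seen all their parents respond to all hard interventions on these nodes.

The approximation is achieved by Borel mechanisms with an almost surely unique equilibrium. With probability close to one, it is also achieved by multilayer perceptrons for which damped iteration has an attracting equilibrium near the target and only unstable equilibria elsewhere. For a single intervened node, the iteration can be made to converge from a prescribed initialization. In generic regular models on strongly connected graphs, the planner's information determines all of the finitely many parameters of the other nodes. The price is loop gain: under a bounded density assumption, accuracy $\varepsilon$ at $m$ nodes requires gain of order at least $\varepsilon^{-m}$.

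## 1 Introduction

An intervention in an equilibrium system propagates around its feedback loops, and can produce side effects such as the rebound of energy demand after an efficiency gain. Besserve and Schölkopf [2022] proposed to cancel these effects by changing the mechanisms of *auxiliary* nodes. The new mechanisms must work across a range of unobserved parameters while reading only their own parents. This makes them deployable without central supervision, and raises a basic question: how much is lost by giving up that supervision?

Their Proposition 3 gives a sufficient condition for exact invariance near a reference point. It requires the equilibrium values of the parents to determine the parameters locally, so there must be at least as many parents as free parameters. In a large sparse system, this suggests that locality is very costly.

We show that, in the presence of feedback, this count places no limit on the attainable accuracy. Under analyticity and strong connectivity assumptions, the relevant information is the whole *response map*, which records how the parents would react to every hard intervention on the auxiliary nodes. Local mechanisms can steer the equilibrium arbitrarily close to any measurable function of this map, and to no other target (Theorem 1). They need no memory and no additional edges. There is a version for neural mechanisms and stable equilibria (Theorem 2), and a lower bound on the loop gain that it requires (Theorem 3). Proofs are in Appendix B.

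**Related work.** Almost sure unique solvability with measurable mechanisms is a standard solution concept for cyclic causal models [Bongers et al., 2021]. Exact cancellation of disturbances in linear networks is studied by Lebon and Altafini [2025] and Lebon et al. [2026]. In economics, Bond et al. [2010] study policies that react to an endogenous price, and Valenzuela-Stookey and Poggi [2021] characterize what one principal can implement in this way, with attention to manipulation and multiplicity. Our problem is approximate, nonlinear and decentralized.

Actions can carry information in decentralized control [Witsenhausen, 1968], even through arbitrarily small perturbations [Bismut, 1973]. Jordan [1982] constructs equilibria in which irregular low-dimensional prices reveal a high-dimensional state. Such encodings suggest how to create an equilibrium near a target. Our main task is to exclude all the others.

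For this we use the prescribed projection, or "digital sundial", phenomenon of Davies [1952] and Falconer [1986]. It was extended to general measures by Csörnyei [2001], and to nonlinear families of plane curves by Chang et al. [2023, 2026]. Lemma 2 is a version of it, proved with a Kakeya set in the style of Sawyer [1987] and Keich [1999]. The further steps coordinate separate nodes, turn sets into everywhere defined mechanisms, and obtain uniqueness or stability.

## 2 Motivation and Background

### 2.1 A rebound example

Let demand $y$ respond to a tax $z\in[0,1]$ through

$$y:=u\,\theta_0-\theta_1 z,\qquad (\theta_0,\theta_1)\text{ uniform on }[3,4]^2. \tag{1}$$

Initially $u=1$ and $z=0$. An efficiency policy raises $u$ to $3/2$, and we want a rule $z:=g(y)$ that restores the initial demand. The required tax is $\tau=\theta_0/(2\theta_1)$.

Exact invariance is impossible, because it would require $g(\theta_0)=\theta_0/(2\theta_1)$ for almost all $\theta_1$. One might therefore expect a positive minimal error. We will see that for every $\varepsilon>0$ some rule has, almost surely, a single equilibrium, within $\varepsilon$ of $\tau$.

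### 2.2 Cyclic causal models

Consider assignments $x_v:=f_v(\mathbf{Pa}_v,\theta_v)$ for scalar variables on a finite directed graph. Any primary intervention, such as $u$ above, is included in the $f_v$. The parameter $\theta$ has an arbitrary probability law on a standard Borel space.

Nodes $1,\dots,m$ are *auxiliary*, with joint value $z\in Z=[0,1]^m$. The other nodes are *passive*. We use the maximum norm throughout.

**(A1) Analytic response.** Under each hard intervention $z\in Z$, the passive equations have a unique solution, giving a state $X_\theta(z)$. It is measurable in $\theta$, and real analytic in $z$ on a neighborhood of $Z$.

Uniqueness may be relative to an operating region for the passive variables. Equilibria are then counted in that region.

Let $Y_k(z)\in\mathbb R^{n_k}$ be the values of the parents of auxiliary node $k$ in $X_\theta(z)$. The random function $Y=(Y_1,\dots,Y_m)$ is the *response map*. The *influence graph* on $\{1,\dots,m\}$ has an arc $l\to k$ when, almost surely, $\partial Y_k/\partial z_l$ is not identically zero.

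**(A2) Feedback.** The influence graph is strongly connected and has at least one arc.

For $m=1$, this only says that $Y$ is almost surely nonconstant.

### 2.3 Equilibria and their computation

A *local policy* is a tuple of Borel functions $g_k:\mathbb R^{n_k}\to[0,1]$, which replace the auxiliary mechanisms. It may depend on the model and on the law of $\theta$, but not on the value of $\theta$. Its equilibria are the solutions of

$$z_k=g_k(Y_k(z)),\qquad k=1,\dots,m,$$

which we abbreviate as $z=g(Y(z))$.

Equilibrium layers compute such solutions with fixed point solvers [Bai et al., 2019]. We consider damped forward iteration,

$$z\mapsto\Phi(z)=z+\operatorname{diag}(\eta)\,\big(g(Y(z))-z\big),\qquad \eta\in(0,1]^m. \tag{2}$$

For differentiable $g$, let $J$ be the Jacobian of $g\circ Y$, and call $|\det(\mathrm{Id}-J)|$ the *gain*. An equilibrium is *attracting* if $D\Phi$ has spectral radius below one there, and *unstable* if the spectral radius exceeds one. At an equilibrium that is not unstable, all eigenvalues of $\mathrm{Id}-D\Phi$ have modulus at most two, so

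$$|\det(\mathrm{Id}-J)|\le 2^m/(\eta_1\cdots\eta_m). \tag{3}$$

## 3 Intervening with local information

### 3.1 Attainable targets

Our benchmark is a planner who tries every hard intervention on the auxiliary nodes, observes all their parents, and then sets the nodes jointly.

**Definition 1 (Identifiable target).** A *target* is a measurable function $\tau(\theta)\in Z$. It is *identifiable* if it is almost surely a Borel function of $Y$, viewed as a continuous map on $Z$.

**Theorem 1.** *Under (A1) and (A2), the following are equivalent for a target $\tau$.*

1. *$\tau$ is identifiable.*
2. *For every $\varepsilon>0$ there is a local policy that almost surely has exactly one equilibrium $z$, and this equilibrium satisfies $|z-\tau|<\varepsilon$.*

**Remarks.** Apart from (A2), no condition is placed on the law of $\theta$. The primary intervention need not be small. Node $k$ can follow a target that depends on high derivatives of another node's response. Without feedback this fails: if $Y$ is constant in $z$, then $z_k$ is a function of $Y_k$ alone.

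The proof treats the graph of $g_k$ as a test that $(z_k,Y_k(z))$ must pass. A Kakeya-type set is met by curves with some slopes and missed by most curves with other slopes. Repeating this construction gives tests for all derivatives. Interlocking grids then force different nodes to agree on which test they are applying. Finally, a critical branching process defines the mechanisms on the remaining inputs without creating further equilibria.

### 3.2 Generic models

Suppose that only passive nodes have free parameters, and that these range over a compact set $\Theta\subset\mathbb R^p$. Call the model *regular* if the passive mechanisms are analytic in all their arguments, $X_\theta(z)$ is continuous on $\Theta\times Z$, and the Jacobian of the passive equations in the passive variables is invertible there.

Add to each passive mechanism a polynomial $\pi_v(\mathbf{Pa}_v,\theta_v)$ of degree at most $p+1$. For coefficients $\pi$ in a small ball, the solution continues analytically. We use this branch in (A1).

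**Proposition 1.** *Consider a regular model whose causal graph is strongly connected and has at least two nodes. For Lebesgue almost every small $\pi$, (A2) holds and $\theta$ is almost surely a Borel function of $Y$. In particular, every target is identifiable.*

In such a model, one auxiliary node with one parent can approximate any measurable $[0,1]$-valued function of all $p$ parameters, however large $p$ is.

## 4 Intervention design

**Neural mechanisms.** The policies in Theorem 1 are generally discontinuous. Smooth ones suffice if stability selects among equilibria. By an *MLP* we mean a network with one hidden layer of $\tanh$ units and a logistic output.

**Theorem 2.** *Assume (A1) and (A2). Let $\tau$ be identifiable and $\varepsilon>0$.*

*(a) There are a local policy made of MLPs and step sizes $\eta$ such that, with probability at least $1-\varepsilon$, an attracting equilibrium exists and every equilibrium with $|z-\tau|\ge\varepsilon$ is unstable.*

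*(b) If $m=1$ and a measurable initialization $z^0(\theta)$ is given, they can be chosen so that, on the same event, iteration (2) from $z^0$ converges to an attracting equilibrium.*

**The value of the design problem.** Let $\ell(\theta,z)$ be a bounded loss, measurable in $\theta$ and continuous in $z$.

**Corollary 1.** *Under (A1) and (A2),*

$$\inf_g\ \mathbb E\,\ell(\theta,z_g)=\inf_{\tau\ \mathrm{identifiable}}\mathbb E\,\ell(\theta,\tau),$$

*where $g$ ranges over local policies with an almost surely unique equilibrium $z_g$. For $m=1$, the same value is obtained over MLPs and step sizes, with $z_g$ the limit of (2) from zero (set to zero if there is no limit). If $\theta$ is almost surely a Borel function of $Y$, the value is $\mathbb E\min_z\ell(\theta,z)$.*

Take $\ell$ to be the squared deviation of some protected nodes from their original values, truncated at one. In the generic models of Proposition 1, the infimum of this invariance loss is zero if and only if, for almost every $\theta$, some hard intervention on the auxiliary nodes restores those values.

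**The price of accuracy.** When a single observation of the parents leaves the target uncertain, high gain is unavoidable. In the next statement, $Y(z)\in\mathbb R^n$ lists each parent once.

**Theorem 3.** *Assume (A1). Suppose that for every $z$, the pair $(Y(z),\tau)$ has a density $p_z(y,a)\le\bar p(y)$, where $C=\int\bar p<\infty$. For every $C^1$ map $g:\mathbb R^n\to Z$, local or not, and all $\varepsilon,\Lambda>0$,*

$$\mathbb P\big(\text{some equilibrium has }|z-\tau|<\varepsilon\text{ and gain at most }\Lambda\big)\le C\Lambda(2\varepsilon)^m .$$

By (3), the step sizes in Theorem 2 must then satisfy $\eta_1\cdots\eta_m=O(\varepsilon^m)$. The density assumption holds in example (1), where $Y(z)=\theta_1(3\tau-z)$ and $3\tau-z\ge1/8$. In that example, any sequence of $C^1$ rules that drives the invariance loss to zero drives the gain to infinity in probability.

## 5 Discussion

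**Continuity and uniqueness.** Theorems 1 and 2 cannot be merged. Let $m=1$ and let $g$ be continuous, with all equilibria within $\varepsilon$ of $\tau$. By the intermediate value theorem, $g(Y(a))-a$ has the sign of $\tau-a$ whenever $|\tau-a|>\varepsilon$. In example (1), the sign of $\tau-1/2$ cannot be predicted from $Y(1/2)$ with vanishing error probability.

**Dynamics.** Iteration (2) lets the passive nodes equilibrate between updates. For $m\ge2$, we classify equilibria by stability, but do not prove convergence from a given initialization or exclude other kinds of attractor.

**Precision.** The constructions use very fine scales. We give no bound on network size, no guarantee under fluctuating measurement noise, and no guarantee that gradient descent finds these policies. We do not claim that Theorem 3 is sharp.

## 6 Conclusion

With analytic responses and strongly connected feedback, local soft interventions have the same optimal value as a planner who knows the response map. Restricting a mechanism to its parents therefore constrains the attainable outcomes much less than a count of its inputs suggests. Designs intended for deployment should also constrain gain or precision explicitly.

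## Appendix A. Additional background

### A.1 Conventions

"With high probability" (w.h.p.) means that the current choices can make the failure probability arbitrarily small.

Suppose that for almost every $\theta$, a property holds for Lebesgue almost every value of some design parameters. By Fubini's theorem, it holds almost surely for a conull set of design parameters, which we call *generic*. They can be chosen one after another, each in any prescribed nonempty open set. We often combine this with the fact that a nonzero analytic function on a connected domain vanishes only on a null set.

For Theorems 1 and 2, apply $\tanh$ to each coordinate of $Y$. We may then assume that $Y_k$ takes values in the interior of $\mathcal Y_k=[-1,1]^{n_k}$. Choose generic vectors $w_k$ and put $s_k(z)=w_k\cdot Y_k(z)$. Almost surely,

$$\partial_l s_k\not\equiv0\quad\text{for every arc }l\to k. \tag{4}$$

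In particular, each $s_k$ is nonconstant on every nonempty open set.

### A.2 Tests and approximation

Openness is relative to the ambient cube. A *local test* is a tuple $W=(W_k)$ of open sets $W_k\subset[0,1]\times\mathcal Y_k$. Its *pass set* is

$$S(W)=\{z\in Z:\ (z_k,Y_k(z))\in W_k\text{ for all }k\}.$$

We use the same notation for compact sets. Inclusions, unions and closures of tests are taken componentwise. A test is *total* if each $W_k$ projects onto $\mathcal Y_k$. By compactness, all sections $\{a:(a,y)\in W_k\}$ of a total test contain intervals of one fixed length.

A set $S$ is *$\delta$-dense in* $T$ if every point of $T$ is within $\delta$ of $S$. A *random open set* $T\subset Z$ is one for which $\{C\subset T\}$ is an event for every compact $C$. We use three elementary operations.

- **Refinement.** Given a random open $T$ and $\varepsilon>0$, the following holds w.h.p. for small $\delta$: if $S$ is $\delta$-dense in $T$, then $S\cap T$ is $\varepsilon$-dense in $T$. To see this, take a finite $\varepsilon/2$-net of $T$ and small balls inside $T$ around its points.
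- **Thickening.** If the $C_k$ are compact, $T$ is open and $S(C)\subset T$, the inclusion persists for small neighborhoods of the $C_k$. A fixed small radius works w.h.p. This includes the case $T=\emptyset$.
- **Shrinking.** Each $W_k$ can be replaced by a finite union of small open boxes with closures in $W_k$. This can be done so as to preserve totality and, w.h.p., nonemptiness of the pass set.

For a class $\mathcal F$ of random open sets, write $T\in\overline{\mathcal F}$ if for every $\varepsilon>0$ there is $S\in\mathcal F$ such that, with probability at least $1-\varepsilon$, $S$ is contained in $T$ and is $\varepsilon$-dense in it.

**Lemma 1.** *We have $\overline{\overline{\mathcal F}}=\overline{\mathcal F}$. If $\mathcal F$ is closed under finite unions and intersections, then $\overline{\mathcal F}$ is closed under countable unions and finite intersections.*

*Proof.* The first claim and closure under finite unions follow by adding errors. A countable union w.h.p. has a fixed finite subunion that is $\varepsilon$-dense in it, because $Z$ is totally bounded.

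For $T_1\cap T_2$, use refinement twice. First approximate $T_1$ by $S_1$ so that $S_1\cap T_2$ is $\varepsilon$-dense in $T_1\cap T_2$. Then approximate $T_2$ by $S_2$ so that $S_1\cap S_2$ is $\varepsilon$-dense in $S_1\cap T_2$. ∎

## Appendix B. Proofs of main text results

### B.1 Selecting regions with local tests

**Lemma 2 (Testing a slope).** *Let $F$ be a random $C^1$ function on $Z$. Let $\mathcal F$ consist of the sets $\{z:(z,F(z))\in O\}$, with $O\subset Z\times\mathbb R$ open. Then $T=\{\partial_lF<0\}$ belongs to $\overline{\mathcal F}$.*

*Proof.* Fix an interior point $z^0$. We construct a compact set $\Gamma$, lying over an arbitrarily small neighborhood of $z^0$, such that w.h.p. the set $\{z:(z,F(z))\in\Gamma\}$ is contained in $T$, and is nonempty if $z^0\in T$. Taking a union over a fine finite grid of points $z^0$ and thickening then proves the lemma.

Put $\phi(t)=F(z^0+te_l)$ and $\sigma=\phi'(0)$. Choose $d,M>0$ so that w.h.p. $|\phi(0)|\le M$ and $\sigma\in[-M,-2d]\cup[0,M]$. For an integer $N$, let $c_i=M\min(i,N)/N$. For $\omega\in\{0,1\}^{\mathbb N}$, set

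$$t(\omega)=\sum_{i\ge1}\omega_i2^{-i},\qquad v(\omega)=\sum_{i\ge1}c_i\omega_i2^{-i}.$$

Given $h>0$ and $\xi\in[0,d)$, let $\Gamma$ consist of the points

$$\big(z^0+h\,t(\omega)e_l,\ \ h\,(v(\omega)+\xi+dj)\big),\qquad j\in\mathbb Z,$$

whose last coordinate lies in $[-M-1,M+1]$. For small $h$, the graph of $F$ meets $\Gamma$ exactly when the continuous function

$$\Psi(\omega)=v(\omega)-\frac{\phi(h\,t(\omega))-\phi(0)}h$$

takes a value congruent to $\phi(0)/h-\xi$ modulo $d$. As $h\to0$, $\Psi$ converges uniformly to $v-\sigma t$.

*Suppose $\sigma\le-2d$.* Then $\Psi(000\ldots)=0$, and $\Psi(111\ldots)\ge d$ for small $h$. Given $a\in(0,d]$, let $\omega$ be lexicographically least with $\Psi(\omega)\ge a$. If $\omega$ ended in $1000\ldots$, replacing this tail by $0111\ldots$ would preserve $t$. It would not decrease $v$, since $c_i$ is nondecreasing. This contradicts minimality. Thus $\omega$ is the limit of its truncations, which are lexicographically smaller, and $\Psi(\omega)=a$. Hence $\Gamma$ is met for every $\xi$. For small $h$ it lies over $T$.

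*Suppose $\sigma\in[0,M]$.* Choose $j\le N$ with $|c_j-\sigma|\le M/N$. Once the first $j$ digits are fixed, $v-\sigma t$ lies in an interval of length at most

$$\sum_{i>j}\frac{(i-j+1)M}{N}\,2^{-i}=\frac{3M}{N}\,2^{-j}.$$

The range of $\Psi$ therefore has measure at most $3M/N+o(1)$ as $h\to0$. For uniform $\xi$, the probability of meeting $\Gamma$ is at most $3M/(Nd)+o(1)$.

Choose $N$ large, then $h$ small, and then fix $\xi$ by averaging. ∎

Let $j^rY(z)$ list the partial derivatives of $Y$ of orders $0,\dots,r$. Let $\mathcal F_r$ consist of the sets $\{z:(z,j^rY(z))\in O\}$ with $O$ open. An *identifiable ball* is a random set that is either empty or an open ball with rational center and radius, chosen as a Borel function of $Y$.

**Lemma 3 (Testing the response map).** *Every identifiable ball belongs to $\overline{\mathcal F_0}$.*

*Proof.* Let $F$ be a coordinate of $j^rY$. Lemma 2, applied to $\pm(F-cz_l)$, puts $\{\partial_lF<c\}$ and $\{\partial_lF>c\}$ in $\overline{\mathcal F_r}$. Open sets are countable unions of boxes, so Lemma 1 gives $\mathcal F_{r+1}\subset\overline{\mathcal F_r}$. Hence $\mathcal F_r\subset\overline{\mathcal F_0}$ for all $r$.

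By closure under countable unions, it suffices to treat the random set equal to a fixed ball $B$ on an event $\mathcal A\in\sigma(Y)$, and empty otherwise. Fix $z^0\in B$. The Taylor coefficients at $z^0$ generate $\sigma(Y)$. Indeed, Cauchy estimates express the analytic maps on $Z$ as a countable union of compact subsets of $C^\infty$, and on each of these the Taylor map is continuous and injective.

Consequently $\mathcal A$ agrees w.h.p. with an event $\{j^rY(z^0)\in O\}$, where $O$ is a finite union of open boxes whose boundary has probability zero. For a small ball $B'\subset B$ around $z^0$, the set $\{z\in B':j^rY(z)\in O\}$ is w.h.p. equal to $B'$ on $\mathcal A$ and empty off $\mathcal A$. Take a union over a finite net of points $z^0$. ∎

**Lemma 4 (Agreement between nodes).** *Given local tests $W^0,\dots,W^L$ and $\varepsilon>0$, there are local tests $V^j\subset W^j$ such that w.h.p.:*

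1. *each $S(V^j)$ is $\varepsilon$-dense in $S(W^j)$;*
2. *$S\big(\bigcup_jV^j\big)=\bigcup_jS(V^j)$.*

*If $W^0$ is total, $V^0$ can be chosen total.*

*Proof.* We must exclude points that pass $V_i^{j_i}$ at each node $i$, for labels $j_1,\dots,j_m$ that are not all equal. By strong connectivity, such labels satisfy $j_l\le t<j_k$ for some arc $l\to k$ with $l\ne k$ and some integer $0\le t<L$. We treat the finitely many pairs of an arc and a threshold in turn.

Let $G=\prod_iG_i$ be a generic translate of a grid of mesh $\delta$, restricted to $Z$. Let $G'\subset\mathbb R$ be a generic translate of a grid of mesh $\delta'$. Define two compact tests:

- In $C$, every node $i$ requires $z_i\in G_i$.
- In $C'$, every node $i\ne l$ requires $z_i\in G_i$, and node $k$ also requires $w_k\cdot y_k\in G'$. Node $l$ requires nothing.

We have $S(C)=G$. By (4), $s_k$ is almost surely nonconstant on each line through $G$ parallel to $e_l$. So for small $\delta'$, $S(C')$ is w.h.p. $2\delta$-dense in $Z$.

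Suppose node $l$ uses $C$, node $k$ uses $C'$, and every other node uses either test. A passing point satisfies $z\in G$ and $s_k(z)\in G'$. Almost surely there is no such point. Thicken both tests so that this remains true w.h.p.

Intersect $W^j$ with the thickened $C$ for $j\le t$, and with the thickened $C'$ for $j>t$. This excludes the labels under consideration. For small $\delta$, refinement gives the required density. The test $W^0$ is only intersected with thickenings of $C$, so it remains total for small $\delta$. ∎

**Lemma 5 (Selection).** *For every identifiable ball $T$ there is a local test whose pass set is, w.h.p., contained in $T$ and nonempty whenever $T$ is.*

*Proof.* Let $\mathcal L$ be the class of pass sets of local tests. Every box in $(z,y)$ defines a local test. By Lemma 4, the members of $\mathcal F_0$ defined by finite unions of boxes lie in $\overline{\mathcal L}$. These approximate all members of $\mathcal F_0$. Lemmas 1 and 3 now give $T\in\overline{\mathcal L}$. ∎

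### B.2 Proof of Theorem 1

A mechanism must give each input exactly one output. Lemma 6 will give at most one, and Lemma 7 at least one.

**Lemma 6 (Separating inputs).** *Given local tests $W^1,\dots,W^L$ and $\varepsilon>0$, there are local tests $V^j$ with $\overline{V^j}\subset W^j$ and the following properties.*

1. *Each $V_k^j$ is a finite union of cells $I\times E$, where $I$ is an open interval of length at most $\varepsilon$ and $E$ is a finite union of open polytopes.*
2. *For each $k$, the sets $\overline E$ of all cells, over all $j$, are pairwise disjoint.*
3. *W.h.p., $S(V^j)\neq\emptyset$ whenever $S(W^j)\ne\emptyset$.*

*Proof.* Shrink the tests to finite unions of small boxes. Then treat the nodes in turn. If node $k$ has $R$ boxes in total, intersect its $r$-th box with the stripes

$$w_k\cdot y\in\delta\big((2r,2r+1)+2R\mathbb Z\big).$$

Different boxes receive stripes with disjoint closures. If $z$ passes a test using this box, so does a neighborhood of $z$. On that neighborhood $s_k$ takes a nondegenerate interval of values. Some point therefore still passes for every sufficiently small $\delta$. ∎

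**Lemma 7 (A default without equilibria).** *Given a total local test $W$, there is a total local test $V$ with $\overline V\subset W$ and, w.h.p., $S(V)=\emptyset$.*

*Proof.* Choose an integer $q$ such that every section of every $W_k$ contains a closed interval of length $2/q$. We construct compact sets $C_k$ whose sections meet every such interval, with $S(C)=\emptyset$ w.h.p. Thickening $C$, intersecting with $W$ and shrinking then gives $V$.

Fix a depth $n$, to be specified at the end. A *word of length $t\le n$* is a sequence $\omega=(\omega_0,\dots,\omega_t)$ with $\omega_0\in\{0,\dots,q-1\}^m$ and $\omega_i\in\{0,1\}^m$ for $i\ge1$. Write $\omega|_i$ for its prefix of length $i$. Its position is

$$z_k(\omega)=a_k+\frac{\omega_{0k}}q+\sum_{i=1}^th_{ik}\,\omega_{ik},\qquad 0<a_k<\frac1{2q},\quad 0<h_{ik}<\frac{2^{-i-1}}q .$$

We choose $a$, the vectors $h_i$, and partitions $\mathcal P_i$ of $\mathbb R$ into intervals so that w.h.p. the following hold for $1\le i\le n$.

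(i) For every word $\omega$ of length $n$ and every $k$, the numbers $s_k(z(\omega))$ and $s_k(z(\omega|_i))$ lie in the interior of the same interval of $\mathcal P_i$.

(ii) For every arc $l\to k$ and all words $\omega,\omega'$ of length $i$ with $\omega_{il}\ne\omega'_{il}$, the numbers $s_k(z(\omega))$ and $s_k(z(\omega'))$ lie in different intervals of $\mathcal P_i$.

The difference of the two numbers in (ii) is analytic in $(a,h_1,\dots,h_i)$. Its derivative in $h_{il}$ is $\pm\partial_ls_k$, evaluated at a point that ranges over an open set. By (4), the difference is almost surely nonzero for generic $(a,h)$.

Make the choices in the order $a,h_1,\mathcal P_1,h_2,\mathcal P_2,\dots$. Take $\mathcal P_i$ to be a generically shifted grid, fine enough for (ii). Then take all later $h$ small enough for (i).

Let $\xi_{ik}:\mathbb R\to\{0,1\}$ be constant on the intervals of $\mathcal P_i$, with independent fair bits as values. Let $C_k$ be the closure of

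$$\Big\{\Big(a_k+\frac cq+\sum_{i=1}^nh_{ik}\,\xi_{ik}(w_k\cdot y),\ y\Big):\ c\in\{0,\dots,q-1\},\ y\in\mathcal Y_k\Big\}.$$

Its sections meet every interval $(c/q,(c+1)/q)$, as required.

Condition on a response satisfying (i) and (ii). Call a word of length $t$ *alive* if

$$\omega_{ik}=\xi_{ik}\big(s_k(z(\omega|_i))\big)\quad\text{for all }k\text{ and }1\le i\le t .$$

Let $N_t$ count these words. By (i), every point of $S(C)$ is the position of an alive word of length $n$. Each alive word has $2^m$ extensions, each alive with conditional probability $2^{-m}$. So $N_t$ is a nonnegative martingale with $N_0=q^m$.

Fix a directed cycle of the influence graph, possibly a loop. For each of its arcs $l\to k$ and each word of length $t+1$, condition (ii) says that the interval containing $s_k(z(\omega))$ determines $\omega_{t+1,l}$. We can therefore prescribe at most $m2^mN_t$ new bits so that, on all extensions of alive words, one node of the cycle negates its predecessor's last digit and the others copy it. No extension is then alive. Hence

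$$\mathbb P(N_{t+1}=0\mid\text{earlier bits})\ge2^{-m2^mN_t}.$$

Together with the maximal inequality for nonnegative martingales, this gives, for every $R>0$,

$$\mathbb P(N_n>0)\le q^m/R+\big(1-2^{-m2^mR}\big)^n .$$

This bound does not depend on $a$, $h$ or the partitions. We can thus choose $R$ and then $n$ at the outset to make it small. Finally, fix the bits by averaging. ∎

*Proof of Theorem 1.* **(2 ⇒ 1).** The relation $z=g(Y(z))$ is Borel in $(Y,z)$. On a conull Borel set of responses it is the graph of a function, which is therefore Borel. Taking $\varepsilon\to0$ expresses $\tau$ as an almost sure limit of Borel functions of $Y$.

**(1 ⇒ 2).** Take $\tau$ to be a Borel function of $Y$, and let $U=\{z\in Z:|z-\tau|<\varepsilon\}$. At stage $n\ge1$ we construct local tests $W^{0,n},\dots,W^{n,n}$. Label $0$ is the default. The initial test $W^{0,0}$ and each newly introduced test $W^{n,n-1}$ impose no constraint.

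Let $j_n$ be the least $j\ge1$ for which $S(W^{j,n-1})$ meets $U$. It exists because $j=n$ qualifies. In a fixed enumeration of rational balls, let $B_n$ be the first of diameter at most $2^{-n}$ whose closure lies in $S(W^{j_n,n-1})\cap U$. Both are Borel functions of $Y$. Perform four steps.

1. For each $j\ge1$, apply Lemma 5 to the set equal to $B_n$ when $j=j_n$ and empty otherwise. Intersect $W^{j,n-1}$ with the resulting test.
2. Apply Lemma 6, with interval length $2^{-n}$, to the tests with labels $j\geq1$.
3. Apply Lemma 7 to $W^{0,n-1}$.
4. Apply Lemma 4 to all $n+1$ tests, and call the results $W^{j,n}$.

By construction, $\overline{W^{j,n}}\subset W^{j,n-1}$ and $W^{0,n}$ is total. Two points of $\bigcup_{j\ge1}W_k^{j,n}$ with the same input $y$ have outputs within $2^{-n}$. We choose the failure probabilities so that, with probability at least $1-2^{-n}$,

$$\emptyset\ne S\Big(\bigcup_{j=0}^nW^{j,n}\Big)=S(W^{j_n,n})\subset B_n,\qquad S(W^{j,n})=\emptyset\ \text{ for }j\ne j_n. \tag{5}$$

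Define the compact sets

$$\Gamma_k^j=\bigcap_{n\ge j}W_k^{j,n}=\bigcap_{n\ge j}\overline{W_k^{j,n}} .$$

The union $\bigcup_{j\ge1}\Gamma_k^j$ is the graph of a Borel function on a $\sigma$-compact subset of $\mathcal Y_k$. Let $g_k$ be this function there. Elsewhere, put $g_k(y)=\min\{a:(a,y)\in\Gamma_k^0\}$. This minimum exists by totality and compactness, and is lower semicontinuous in $y$. Thus $g$ is a local policy.

By the Borel–Cantelli lemma, (5) almost surely holds for all large $n$. When it holds at stage $n$, we have $j_{n+1}=j_n$. So $j_n$ is eventually equal to some $j\ge1$. The sets $S(\overline{W^{j,n}})$ are nonempty, compact and nested. Any common point satisfies $(z_k,Y_k(z))\in\Gamma^j_k$ for all $k$, and is an equilibrium.

Conversely, at any equilibrium each $(z_k,Y_k(z))$ lies in some $\Gamma_k^{i_k}$ with $i_k\ge0$. By (5), the equilibrium lies in $B_n\subset U$ for all large $n$. Since the diameters of the $B_n$ tend to zero, it is unique. ∎

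### B.3 Proof of Proposition 1

The argument is a dimension count in the spirit of Sontag [2002]. Fix $\theta$. Let $A$ be the Jacobian of the mechanisms at $X_\theta(z)$, with the auxiliary rows set to zero, and let $G=(\mathrm{Id}-A)^{-1}$. The entry $G_{ba}$ is the sensitivity of $x_b$ to a shift at node $a$.

Suppose there is a directed path from $a$ to $b$, possibly of length zero, whose nodes after $a$ are passive. Then $G_{ba}$ is a nonzero rational function of the free entries of $A$. At a fixed $z$, affine perturbations that vanish at the solution vary these entries freely without moving the solution. By analyticity in $\pi$, for almost every $\pi$ all such $G_{ba}$ are nonzero functions of $z$.

Fix such a $\pi$. Cutting paths of the causal graph at the auxiliary nodes gives a fixed strongly connected graph, with at least one arc, on whose arcs $\partial_lY_k\not\equiv0$. Strong connectivity also gives two facts for each passive node $v$. The map $z\mapsto\mathbf{Pa}_v(z)$ is nonconstant, and $G_{bv}\not\equiv0$ for some parent $b$ of an auxiliary node.

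Suppose $\theta'\ne\theta$ has the same response map, and pick $v$ with $\theta_v'\ne\theta_v$. Choose rational points $z^1,\dots,z^{p+1}$ at which, under $\theta$, we have $G_{bv}\ne0$ and the values of $\mathbf{Pa}_v$ are distinct. For each $i$, some product of $p+1$ affine functions is nonzero at $(\mathbf{Pa}_v(z^i),\theta_v)$, vanishes at the other $p$ such points, and vanishes whenever the parameter equals $\theta_v'$. Perturbing $\pi_v$ by these products shows that the equations

$$X_{\theta,b}(z^i)-X_{\theta',b}(z^i)=0,\qquad i=1,\dots,p+1,$$

have independent differentials in $\pi$.

All such pairs $(\pi,\theta')$ therefore lie in countably many submanifolds of codimension $p+1$. Since $\theta'$ has $p$ coordinates, their projection onto the space of $\pi$ is null. By Fubini's theorem, for almost every $\pi$, (A2) holds and almost every $\theta$ is the only parameter with its response map. An injective Borel map between standard Borel spaces has a Borel inverse on its image, which completes the proof. ∎

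### B.4 Proof of Theorem 2

We first record an algebraic fact. Let $A(z)=(\partial_ls_k(z))_{k,l}$ and

$$q_z(t)=\det\big(\mathrm{Id}-\operatorname{diag}(t)A(z)\big).$$

Almost surely, for almost every $z$,

$$\partial q_z/\partial t_k\ \text{ is a nonzero polynomial for every }k. \tag{6}$$

Indeed, by (4), each $k$ lies on a cycle in the graph of nonzero entries of $A(z)$. Take a shortest such cycle. Its vertices are ordered by their distance from $k$, so it is the only cycle through $k$ within its vertex set. The principal minor on that set therefore has exactly one nonzero term. Up to sign, this minor is the coefficient of a monomial of $q_z$ containing $t_k$.

**Step 1: an attracting equilibrium.** Let $U$ be the open $\varepsilon$-ball around $\tau$. Apply Lemma 5 to an identifiable ball inside $U$, restrict the outputs to $(0,1)$, and apply Lemma 6. We obtain a test $V$ made of cells $I\times E$ such that w.h.p. $S(V)\ne\emptyset$ and $S(\overline V)\subset U$.

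Let $D_k$ be the union of the sets $\overline E$ at node $k$. By thickening, for a small $\gamma>0$ the following holds w.h.p.

$(*)$ If each $g_k$ maps each $\overline E$ into the $\gamma$-neighborhood of its interval $I$, then every equilibrium with $Y_k(z)\in D_k$ for all $k$ lies in $U$.

Take $\gamma$ so small that these neighborhoods lie in $(2\mu,1-2\mu)$ for some $\mu>0$.

For each cell, choose a smooth periodic function $\zeta_I$ with values within $\gamma/2$ of $I$. In each period, let it cross $\overline I$ affinely once with slope $1$ and once with slope $-1$. On $\overline E$, set

$$g_k(y)=\zeta_I(\lambda_k\,w_k\cdot y+a_k).$$

Extend $g_k$ smoothly, with values in $(0,1)$. All later changes on $D_k$ will total less than $\gamma/2$. On an affine branch, the $k$-th equilibrium equation reads

$$z_k-t_ks_k(z)=\beta_k,\qquad t_k=\pm\lambda_k, \tag{7}$$

where $\beta_k$ is $\pm a_k$ plus one of countably many constants. Let $\Delta_r$ be the $r$-th leading principal minor of $\mathrm{Id}-\operatorname{diag}(t)A$, with $\Delta_0=1$.

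We claim that for generic $(\lambda,a)$, almost surely, $s_r$ is nonconstant on every open piece of the solution manifold of the first $r-1$ equations (7) in $\{\Delta_{r-1}\ne0\}$.

If it were constant, $\nabla s_r$ would lie in the span of the first $r-1$ rows of $\mathrm{Id}-\operatorname{diag}(t)A$ on that piece. At such a point, $\partial q_z/\partial t_r$ vanishes for all $t_r,\dots,t_m$. By (6), these points form a null set for generic $t_1,\dots,t_{r-1}$. Use the first $r-1$ left sides of (7), together with $z_r,\dots,z_m$, as local coordinates. Fubini's theorem shows that this null set contains no open piece of a generic level set. There are only countably many branches, so the claim follows.

We now choose generic $(\lambda_r,a_r)$ successively. We maintain, w.h.p., a nonempty open piece $M_r\subset S(V)$ of the solution manifold of the first $r$ equations, on fixed branches, with $\Delta_1,\dots,\Delta_r>0$. Start with $M_0=S(V)$.

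The manifold $M_{r-1}$ has local coordinates $z_r,\dots,z_m$. Let $\tilde s$ denote $s_r$ in these coordinates. Restrict to a connected piece on which node $r$ uses one cell $I\times E$ and $\partial\tilde s/\partial z_r$ does not change sign. Choose the sign of $t_r$ so that $t_r\,\partial\tilde s/\partial z_r\le0$.

Since $\tilde s$ is nonconstant, for large $\lambda_r$ its range covers a whole branch of this sign. The branch runs through $\overline I$, while $z_r$ stays in $I$. The intermediate value theorem gives a solution of the $r$-th equation on this branch. There, the Schur complement formula gives

$$\Delta_r/\Delta_{r-1}=1-t_r\,\partial\tilde s/\partial z_r\ge1 .$$

The implicit function theorem now gives $M_r$.

At $r=m$ we have an equilibrium $z^*\in S(V)$ at which all leading principal minors of $\mathrm{Id}-J$ are positive. Following Fisher and Fuller [1958], set $\eta_k=\kappa^k$. The principal minors of order $r$ of $\operatorname{diag}(\eta)(\mathrm{Id}-J)$ sum to $\kappa^{r(r+1)/2}(\Delta_r+O(\kappa))$. Its characteristic polynomial at $\kappa^rx$, divided by a power of $\kappa$, therefore tends to $\pm x^{m-r}(\Delta_{r-1}x-\Delta_r)$. So its eigenvalues are

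$$\kappa^r\big(\Delta_r/\Delta_{r-1}+o(1)\big),\qquad r=1,\dots,m .$$

For small $\kappa$, the equilibrium $z^*$ is w.h.p. attracting.

**Step 2: reaching an attracting equilibrium.** This step is only needed for (b), so let $m=1$ and drop the node index. Decrease $\eta$ so that w.h.p. $\Phi'>0$ on $Z$.

Move the faces of the polytopes forming $D$ slightly inwards, to generic positions. Delete thin open slabs around a fine, generically shifted grid of hyperplanes $w\cdot y=\text{const}$. Keep the name $D$ for the result. Property $(*)$ still applies, since it only uses the values of $g$ on $D$. W.h.p.:

- $Y(z^*)$ is interior to $D$;
- $Y(z)\in\partial D$ for only finitely many $z$;
- the open set $O=\{z:Y(z)\notin D\}$ meets every open interval of length $\eta\mu/2$ in $Z$.

Add a small generic constant to $g$. The attracting equilibrium persists. By Sard's theorem, we may also assume that $\Phi$ has finitely many fixed points, that each has $\Phi'\ne1$ and $Y(z)\notin\partial D$, and that $z^0$ is not one of them.

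For such a $\theta$, consider the Markov chain started at $z^0$, with

$$z_{t+1}=\begin{cases}\Phi(z_t),&z_t\notin O,\\ (1-\eta)z_t+\eta\,u_t,&z_t\in O,\end{cases}$$

where the $u_t$ are independent and uniform on $(0,1)$. Let $N$ be an open interval around $z^*$ that is $\Phi$-invariant and disjoint from $O$.

From any $z\in O$, the next state has density $1/\eta$ on an interval extending at least $2\eta\mu$ towards $z^*$. If $|z-z^*|\le\eta\mu$, the chain enters $N$ with probability bounded below. Otherwise, with probability bounded below, it moves between $\eta\mu/2$ and $\eta\mu$ towards $z^*$ and stays in $O$. The second bound is uniform because the measure of $O$ in an interval of length $\eta\mu/2$ is positive and depends continuously on the interval's position.

So from every point of $O$, the chain enters $N$ within a bounded time with probability bounded below. Almost surely, it visits $O$ only finitely often. It then follows the increasing map $\Phi$, and converges to a fixed point $\bar z$ with $Y(\bar z)$ interior to $D$.

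This fixed point is almost surely attracting. If $\Phi'(\bar z)>1$, injectivity of $\Phi$ would force the chain to start at $\bar z$ or to land exactly on it after a random step. Hence for a large fixed $T$, w.h.p. $z_T$ lies in an open interval $N'$ around $\bar z$, on whose closure $0<\Phi'<1$ and $Y(z)$ is interior to $D$.

To remove the randomness, redefine $g$ outside $D$ as a table. Give it independent uniform values on the slabs of a fine, generically shifted grid in $w\cdot y$. The resulting iteration can be coupled to the chain until two visits to $O$ use the same slab.

After a visit to $O$, all later states of the chain have atomless conditional laws. Since $s$ has finite level sets, different visits to $O$ almost surely have different values of $s$. For a fine enough grid, the coupling therefore lasts w.h.p. until time $T$.

Fix the table by averaging. Smooth it in thin layers around the slab boundaries and just outside $D$, which w.h.p. contain none of the inputs visited up to time $T$. We obtain a smooth $g$ with values in $(0,1)$, unchanged on $D$, for which w.h.p. $z_T\in N'$. Convergence to an attracting equilibrium persists under changes of $g$ that are uniformly small everywhere and $C^1$-small on $D$.

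**Step 3: making the other equilibria unstable.** Return to general $m$. Choose small smooth functions $\chi_k\ge0$ with zero set exactly $D_k$. Put

$$\tilde g_k(y)=g_k(y)+b_k+c_k\cdot y+\chi_k(y)\sin(\lambda\,w_k\cdot y+\varphi_k).$$

Here $b$ and $c$ are uniform on small cubes, $\varphi$ is uniform on the torus, and all three are independent. For small enough cubes and $\chi_k$, the values stay in $(0,1)$ and the conclusions of Steps 1 and 2 persist w.h.p., uniformly in $\lambda$.

Let $\Lambda$ be the right side of (3). Let $R_\lambda$ be the set of $z$ at which the gain of $\tilde g$ is at most $\Lambda$ and $Y_k(z)\notin D_k$ for some $k$. By $(*)$ and (3), it suffices to exclude equilibria in $R_\lambda$.

Neither $R_\lambda$ nor the map $z\mapsto z-\tilde g(Y(z))+b$ depends on $b$. An equilibrium in $R_\lambda$ requires $b$ to lie in the image of $R_\lambda$ under this map. By the area formula, the image has volume at most $\Lambda\operatorname{vol}(R_\lambda)$. It is therefore enough to prove that $\mathbb E\operatorname{vol}(R_\lambda)\to0$ as $\lambda\to\infty$.

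Fix $Y$ and a point $z$ where (6) holds and some $\chi_k=\chi_k(Y_k(z))$ is positive. Let $Q(v_1,\dots,v_m)$ be the determinant of the matrix with rows $e_k^\top-v_k^\top DY_k(z)$. Let $Q_k$ be its derivative with respect to $v_k$ in direction $w_k$. By (6), each $Q_k$ is a nonzero polynomial.

The phases $\psi_k=\lambda s_k(z)+\varphi_k$ are jointly uniform and independent of $c$, for every $\lambda$. In terms of them,

$$\det(\mathrm{Id}-J)=Q\big(v^0(\psi)+c+\lambda\,(\chi_k\cos\psi_k\;w_k)_k\big),$$

where $v^0_k(\psi)=\nabla g_k+\sin\psi_k\,\nabla\chi_k$. For fixed $(\psi,c)$, this is a polynomial in $\lambda$ with linear coefficient

$$\sum_k\chi_k\cos\psi_k\;Q_k\big(v^0(\psi)+c\big).$$

For almost every $\psi$, the polynomial $\sum_k\chi_k\cos\psi_k\,Q_k$ is nonzero. The coefficient is then nonzero for almost every $c$, so the gain tends to infinity. Thus $\mathbb P(z\in R_\lambda\mid Y)\to0$, and dominated convergence gives $\mathbb E\operatorname{vol}(R_\lambda)\to0$. Choose $\lambda$ large and fix $(b,c,\varphi)$ by averaging.

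**Step 4: perceptrons.** For each $\theta$, the conclusions persist under small $C^1$ changes of the policy. For instability, this follows from compactness of $Z\setminus U$ and continuity of the spectral radius. Networks with one hidden $\tanh$ layer are dense in $C^1$ on compact sets [Hornik, 1991]. Approximate the logit of each $\tilde g_k$, in the original input coordinates, on a large compact set. This loses arbitrarily little probability. ∎

### B.5 Proof of Corollary 1

In both cases $z_g$ is identifiable, which gives one inequality. Theorems 1 and 2(b) give policies with $z_g\to\tau$ in probability for any identifiable $\tau$. Bounded convergence gives the other inequality.

If $\theta$ is a Borel function of $Y$, let $\tau$ be the first point of a fixed dense sequence whose loss is within $\varepsilon$ of $\min_z\ell(\theta,z)$. This target is identifiable, and $\varepsilon$ is arbitrary. ∎

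### B.6 Proof of Theorem 3

We use a Kac–Rice argument [Azaïs and Wschebor, 2009]. Put $\Psi(y)=y-Y(g(y))$, and let

$$V_r=\operatorname{vol}\{y\in\mathbb R^n:\ |\Psi(y)|<r,\ |g(y)-\tau|<\varepsilon\}.$$

For fixed $y$, the point $g(y)$ is deterministic. The density assumption therefore gives

$$\mathbb E V_r\le(2\varepsilon)^m\int\!\!\int_{|y'-y|<r}\bar p(y')\,dy'\,dy=C(2\varepsilon)^m(2r)^n .$$

Suppose $z$ is an equilibrium with $|z-\tau|<\varepsilon$ and gain at most $\Lambda$. Then $y^*=Y(z)$ is a zero of $\Psi$. The identity $\det(\mathrm{Id}-AB)=\det(\mathrm{Id}-BA)$ gives $|\det D\Psi(y^*)|\le\Lambda$. Substituting $y=y^*+rv$ and applying Fatou's lemma,

$$\liminf_{r\to0}\frac{V_r}{(2r)^n}\ \ge\ 2^{-n}\operatorname{vol}\{v:|D\Psi(y^*)v|<1\}\ \ge\ \frac1\Lambda .$$

A second application of Fatou's lemma bounds the probability of this event by $C\Lambda(2\varepsilon)^m$. ∎
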